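# The Cost of Non-negative Weights in Learning to Reweight Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Example reweighting is a common remedy for biased training sets. The method of Ren et al. (2018) scores each training example by the inner product of its gradient with a validation gradient, and rectifies the score into a non-negative weight. Their analysis gives a squared validation gradient of $O(1/\sqrt T)$ in $T$ steps, provided that every step uses the whole validation set. We ask what is possible with validation mini-batches of size $m$. We consider all rules that take weighted gradient steps and see the current training examples only through their scores, even rules with unlimited memory that know the data distributions. For smooth validation losses, bounded gradients, a constant fraction of clean training data and i.i.d. batches, we prove a worst-case lower bound of $\Omega(1/\sqrt{m\log T})$ for non-negative weights. A rule that knows the distributions attains this bound when $m^3\le T\le e^{\sqrt m}$. Signed weights converge at a polynomial rate even when $m=1$. We also study logistic regression on isotropic Gaussian classes in dimension $d$, with fresh batches of size $o(d)$ and with the training losses visible. Removing a fixed part of the training bias with non-negative weights takes $d\exp(\Theta(\min\{d/m,\sqrt d\}))$ examples, and we determine the constant in the exponent.

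## 1. Introduction

Large training sets rarely follow the distribution on which a model is evaluated. Labels are corrupted, classes are imbalanced, and irrelevant features can be correlated with the target. When clean validation data is available, it can be used to decide how much each training example should count.

Ren et al. (2018) proposed an online way to do so. At each step they differentiate the validation loss with respect to the example weights. This produces one score per example, the inner product of its gradient with the validation gradient. Negative scores are set to zero, because negative weights may destabilize training. For an unnormalized form of this update, they bound by $O(1/\epsilon^2)$ the number of steps needed to bring the squared validation gradient down to $\epsilon$.

That bound assumes the exact validation gradient. The algorithm itself samples a validation mini-batch of size $m$, and its authors suggest shrinking this batch to save time. In ordinary stochastic gradient descent (SGD), a small batch is harmless because its noise averages out. Rectification makes the noise a source of bias. One might hope to remove this bias with a better weighting function, an adaptive threshold, or a correction learned from earlier steps.

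We show that, in the worst case, *no non-negative weighting of the scores can average out the validation noise*. Assume a smooth validation loss, bounded gradients, a constant fraction of clean training data and i.i.d. batches. For small $\epsilon$, every non-negative rule that sees the current training batch only through its scores needs $\exp(\Omega(1/(m\epsilon^2)))$ steps. Thus the factor $1/\epsilon^2$ moves into the exponent. For $m^3\le T\le e^{\sqrt m}$ we give a matching rule, which uses knowledge of the distributions. Under the same assumptions, dropping the rectifier restores polynomial convergence for every $m$.

Two further results show that the effect is not tied to one construction. On a finite validation set, leaving just one example out of each batch can prevent every non-negative rule with bounded steps from ever converging. In logistic regression on isotropic Gaussian classes, with fresh batches much smaller than the dimension, the cost is exponential even for rules that also see the training losses. In that model we find the exact exponent.

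## 2. Related Work

The closest convergence result is Theorem 2 of Ren et al. (2018), which uses the full validation gradient. Shu et al. (2019) learn a network that maps losses to weights, and analyze convergence to a stationary point of its meta-objective. Zhang et al. (2025) describe how meta-reweighting filters label noise in wide networks whose kernel separates the classes. These results concern particular algorithms.

Several failures of particular algorithms are also known. Ivanova and Ablin (2023) show that warm-started bilevel reweighting can collapse onto a few examples. Das et al. (2026) give a quadratic problem on which a one-step horizon fails. Closest to our question, Du et al. (2026) bound the gradient signal-to-noise ratio of a data selection network and recommend larger batches. We know of no earlier lower bound that covers all non-negative weightings of the scores.

The same inner products appear in robust distributed training. Zeno++ (Xie et al., 2020) thresholds them, and its upper bounds contain an additive term for the error of the validation gradient. ByGARS (Regatti et al., 2020) accumulates them into worker weights that may be negative, and converges under multiplicative corruptions for strongly convex losses. The idea that signed inner products give a descent direction is already present there. We use it as a baseline.

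Nonlinear functions of noisy gradients are known to create bias. For signSGD, the bias can be repaired with memory (Karimireddy et al., 2019). Jacob and Thiery (2015) study a related conflict between non-negativity and unbiasedness in Monte Carlo estimation. For unbiased stochastic gradients, the optimal complexity of smooth non-convex optimization is polynomial (Arjevani et al., 2023). Our matching upper bound adapts the linear feedback of the self-balancing walk (Alweiss et al., 2021), and is related to online thinning (Dwivedi et al., 2019). Our Gaussian example is of the kind used to study spurious correlations (Sagawa et al., 2020).

## 3. The Cost of Non-negative Weights

We first define a class of rules that contains the update of Ren et al. We then solve a Gaussian example, and finally turn to worst-case convergence rates. All proofs are in the appendices. Logarithms are natural, and $a_+=\max(a,0)$.

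### 3.1. From one algorithm to a class of reweighting rules

We identify an example with its differentiable loss $f:\mathbb R^d\to\mathbb R$. Let $P$ be the validation distribution and $Q$ the training distribution. The objective is $G(\theta)=\mathbb E_{f\sim P}f(\theta)$.

At step $t$ we draw $f_{t,1},\dots,f_{t,n}$ from $Q$ and $f^v_{t,1},\dots,f^v_{t,m}$ from $P$. All draws are independent unless stated otherwise. The validation gradient and the *scores* are

$$
\hat g_t=\frac1m\sum_{j=1}^m\nabla f^v_{t,j}(\theta_t),\qquad s_{t,i}=\hat g_t^\top\nabla f_{t,i}(\theta_t).
$$

Up to a positive factor, $s_{t,i}$ is the negative meta-gradient computed by Ren et al.

**Definition 1.** A *score rule* updates

$$
\theta_{t+1}=\theta_t-\sum_{i=1}^n w_{t,i}\nabla f_{t,i}(\theta_t).
$$

The vector $w_t$ is any measurable, possibly randomized, function of the distributions $P,Q$, the horizon $T$, everything drawn before step $t$, the current validation batch, and the current scores. The rule is *non-negative* if always $w_{t,i}\ge0$.

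The learning rate is absorbed into $w_t$. Algorithm 1 of Ren et al., with plain SGD as its optimizer, is the non-negative rule $w_{t,i}\propto(s_{t,i})_+$. Thresholding, top-$k$ selection and softmax weighting of the scores are also non-negative rules, with any adaptive schedule.

### 3.2. Example: removing a bias in logistic regression

Let the label $y$ be uniform on $\{\pm1\}$ and let the input be $x=yz$, with $z$ independent of $y$. In training, $z\sim\mathcal N(b,I_d)$. In validation and testing, $z\sim\mathcal N(\mu,I_d)$. The loss is $\log(1+e^{-\theta^\top z})$, and $\theta_0=0$.

The nonzero vectors $b,\mu$ are fixed, lie in the first two coordinates, and form an angle $\varphi_0\in(0,\pi/2]$. The unweighted training loss is minimized at $2b$, and the validation loss at $2\mu$. The test error of $\theta$ increases with its angle to $\mu$. Good non-negative weights exist: the density ratio removes the bias exactly, and its second moment $e^{\|\mu-b\|^2}$ does not depend on $d$.

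Fix a target angle $\varphi\in(0,\varphi_0)$. We call $\theta\ne0$ *successful* if its angle to $\mu$ is at most $\varphi$. Put $A=\|\mu\|\sin\varphi$ and $B=\|b\|\sin(\varphi_0-\varphi)$, and define

$$
\mathcal I=\min\Big\{\tfrac12(\xi^2+\gamma^2):\ \xi,\gamma\ge0,\ \ \xi\,(A\sqrt m+\gamma)\ge B\sqrt d\Big\}. \tag{1}
$$

**Theorem 1.** *In this model, allow score rules to see also the labels and losses of the current training batch. Fix $\delta\in(0,1)$, and let $d\to\infty$ with $m=o(d)$.*

*(a) If $n=o(d)$ and $nT\le d\,e^{(1-\delta)\mathcal I}$, then under every non-negative rule, the probability that any of $\theta_1,\dots,\theta_T$ is successful tends to $0$.*

*(b) If $n=1$ and $T\ge d\,e^{(1+\delta)\mathcal I}$, then under some non-negative rule, $\theta_T$ is successful with probability tending to $1$.*

*(c) If $n=2$ and $Tm/d^2\to\infty$, then under some rule with signed weights, $\theta_T$ is successful with probability tending to $1$.*

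The exponent has order $\min\{d/m,\sqrt d\}$. More precisely,

$$
\mathcal I\sim\frac{B^2}{2A^2}\cdot\frac dm\quad\text{if }m\gg\sqrt d,\qquad\qquad \mathcal I\sim B\sqrt d\quad\text{if }m\ll\sqrt d. \tag{2}
$$

For instance, take $\mu=e_1$ and $b=e_1+e_2$, so that the second feature is spurious. The target $\tan\varphi=1/2$ corresponds to halving its relative coefficient. For $\sqrt d\ll m\ll d$, non-negative weights need $d\exp((1+o(1))\,d/(2m))$ examples. Signed weights need little more than $d\cdot(d/m)$.

Eq. 1 has a simple interpretation. Every example with positive weight brings along the biased mean $b$. To offset it, the example needs a noise component $\xi$ along the validation gradient. Only a fraction of about $(A\sqrt m+\gamma)/\sqrt d$ of that direction is useful, where $\gamma$ is a fluctuation of the validation batch. The cheapest sufficient pair $(\xi,\gamma)$ has probability about $e^{-\mathcal I}$, and about $d$ such examples are needed to average out the remaining noise.

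### 3.3. Analysis: the optimal convergence rate

We now use distributional versions of the assumptions of Ren et al., including their assumption that the training data contains the validation data.

**Definition 2.** An instance $(P,Q,\theta_0)$ is *$(L,\Delta,\sigma,p)$-regular* if:

- $\nabla G$ is $L$-Lipschitz and $G(\theta_0)-\inf G\le\Delta$;
- every loss satisfies $\|\nabla f\|\le\sigma$ everywhere;
- $Q=pP+(1-p)Q'$ for some distribution $Q'$.

Our main lower bound holds for every training batch size, all step sizes, and any fixed clean fraction $p<1$.

**Theorem 2.** *For every $p\in(0,1)$ there is $c_p>0$ with the following property. For all $L,\Delta,\sigma>0$, $m,n\ge1$ and $T\ge2$, there is an $(L,\Delta,\sigma,p)$-regular instance with convex $G$ on which every non-negative score rule satisfies*

$$
\min_{0\le t\le T}\|\nabla G(\theta_t)\|^2\ \ge\ c_p\min\Big\{L\Delta,\ \frac{\sigma^2}{\sqrt{m\log T}}\Big\}
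$$

*with probability at least $1/2$. The dimension of the instance depends on $m,n,T$.*

In the construction, corrupted examples pull away from the optimum, and validation noise hides their identity. The weighted step then fails to point toward the optimum on average, whatever the scores are. The rule must wait for a validation batch with unusually small noise. The next lemma shows that such batches occur on every instance.

**Lemma 3.** *Let $X_1,\dots,X_m$ be i.i.d. mean-zero vectors with $\|X_j\|\le1$, and let $S=\sum_jX_j$. For every positive semidefinite $F$ with $\operatorname{tr}F\le1$ and every $0<k\le\sqrt m/2$,*

$$
\Pr\big(S^\top FS\le 8m/k\big)\ge e^{-k}/4 .
$$

**Theorem 4.** *Consider an $(L,\Delta,\sigma,p)$-regular instance, any $m,n\ge1$, and $T\ge2$. Put $\alpha=1/(L\sigma^2)$ and $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla G(\theta_t)\|^2$.*

*(a) The rectified rule $w_{t,i}=\alpha(s_{t,i})_+/n$ satisfies*

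$$
p\,\mathcal E_T^2\le \frac{2L\Delta\sigma^2}{T}+\frac{\sigma^4}{m}.
$$

*(b) If $\log T\le\sqrt m$, there is a non-negative score rule, which uses knowledge of $P$ and $Q$ to skip steps of (a), such that*

$$
p\,\mathcal E_T^2\le \frac{8L\Delta\sigma^2}{\sqrt T}+\frac{64\,\sigma^4}{m\log T}.
$$

*(c) The signed rule $w_{t,i}=\alpha s_{t,i}/(n\sqrt T)$ satisfies*

$$
p\,\mathcal E_T^2\le \frac{2L\Delta\sigma^2+\sigma^4/m}{\sqrt T}.
$$

*Parts (a) and (c) also hold when each validation batch is drawn without replacement from a finite set. The terms in $1/m$ vanish when the batch is the whole set.*

If $m^3\le T\le e^{\sqrt m}$, then $m\log T\le\sqrt T$. Theorems 2 and 4(b) therefore match in this range.

**Corollary 5.** *Fix $L,\Delta,\sigma$ and $p\in(0,1)$. For $m^3\le T\le e^{\sqrt m}$ with $T\ge2$, and for any $n$, the best worst-case value of $\mathcal E_T$ among non-negative score rules is $\Theta(1/\sqrt{m\log T})$.*

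Theorem 2 uses a continuous validation distribution. Our last result concerns finite sets, as in Ren et al. For non-negative score rules with bounded steps, it shows that their full-batch hypothesis cannot be relaxed even by one example.

**Theorem 6.** *For all $1\le m<M$, there are a validation set of size $M$ and a training set of size $3M$ containing it, whose uniform distributions form a $(1,1,2,\frac13)$-regular instance with convex $G$ and the following property. Let each validation batch be a uniformly random $m$-subset. Then every non-negative score rule with $\sum_iw_{t,i}\le\bar\alpha$ at all steps satisfies*

$$
\|\nabla G(\theta_t)\|^2=\frac{M-m}{3M^2}\quad\text{for all }t\ge0
$$

*with probability at least $1-e^{-M/(2\bar\alpha)}$.*

## 4. Discussion

**Size of the validation batch.** Treat $L,\Delta,\sigma,p$ as constants. By Theorem 2, a non-negative score rule that reaches $\epsilon$ in polynomially many steps on all regular instances needs $m=\Omega(1/(\epsilon^2\log(1/\epsilon)))$. By Theorem 4(a), $m=O(1/\epsilon^2)$ suffices for the plain rectifier. A better weighting function can therefore save at most a logarithmic factor. For comparison, $O(1/\epsilon)$ examples suffice to estimate $\nabla G$ with mean squared error $\epsilon$.

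**Ways around the lower bound.** Under Definition 2, negative weights do not prevent convergence. If weights must stay non-negative, a method has to leave Definition 1. For example, it can combine validation gradients from many steps *before* taking the inner product, or inspect more of the current example. Memory that is used only after the scores are formed does not avoid the bound.

**Scope.** Definition 1 does not cover momentum, preconditioning, or validation gradients evaluated after a trial step on the current batch, as in Shu et al. (2019). Theorem 1 does cover loss-based weighting networks trained in any way on earlier batches, but it assumes fresh validation data. The rules in Theorems 1(b) and 4(b) establish tightness and are not practical proposals. We do not claim that Theorem 2 is tight for $T>e^{\sqrt m}$, and we make no claim about the size of these effects on image benchmarks.

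## 5. Conclusion

We studied the rules that turn validation meta-gradients into example weights. With exact validation gradients, non-negative weights converge at the rate $1/\sqrt T$. With i.i.d. mini-batches, their worst-case rate is no better than $1/\sqrt{m\log T}$, and this is tight over an exponentially long range of horizons. An exponential cost also appears in high-dimensional Gaussian logistic regression. In both settings, signed weights succeed in polynomially many steps from the same information.

## A. Reweighting in logistic regression

Here we prove Theorem 1. Notation introduced in an appendix is local to it.

The feasible points $(B\sqrt d/(A\sqrt m),\,0)$ and $\xi=\gamma=(B\sqrt d)^{1/2}$ give the first inequality below. The constraint at the minimizer gives the second:

$$
\mathcal I\le\min\Big\{\frac{B^2d}{2A^2m},\,B\sqrt d\Big\},\qquad B\sqrt d\le A\sqrt{2m\mathcal I}+\mathcal I .
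$$

These imply Eq. 2 and $\mathcal I=\Theta(\min\{d/m,\sqrt d\})\to\infty$.

For $\varphi'\in(0,\varphi_0)$, write $A'=\|\mu\|\sin\varphi'$ and $B'=\|b\|\sin(\varphi_0-\varphi')$. Let $h$ be the unit vector in the plane of $b,\mu$ with

$$
h^\top\mu=A',\qquad h^\top b=-B'.
$$

It is orthogonal to the ray that lies between $\mu$ and $b$ at angle $\varphi'$ from $\mu$.

### A.1. The lower bound

Define $\tau>1$ by $\tau^{-6}=1-\delta/2$. By continuity, we can fix $\varphi'>\varphi$ and $0<\varepsilon<\sin(\varphi'-\varphi)$ such that

$$
A'+\varepsilon\|\mu\|\le\tau A,\qquad \beta:=B'-\varepsilon\|b\|\ge B/\tau .
$$

Let $u_t=\theta_t/\|\theta_t\|$, with $u_t=e_3$ if $\theta_t=0$, and put $H_t=h^\top u_t$. A successful iterate has $H_t\ge\sin(\varphi'-\varphi)$. It thus suffices to show that $\max_{t\le T}H_t\le\varepsilon$ with probability tending to one. The hypothesis gives $\log T=O(\sqrt d)$.

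**One step.** Condition on the past, drop the index $t$ where convenient, and let $\Pi=I_d-uu^\top$. We have $-\hat g=\frac1m\sum_jq_jz^v_j$, where $q_j>0$ depends only on $u^\top z_j^v$. Hence $-\Pi\hat g$ is a positive multiple of

$$
V=\kappa\,\Pi\mu+Z^v,\qquad \kappa=\frac{\sum_jq_j}{\|q\|}\le\sqrt m,\qquad Z^v\sim\mathcal N(0,\Pi).
$$

Let $v=V/\|V\|$. Write the training examples as $z_i=b+\zeta_i$, and put $a_i=u^\top\zeta_i$ and $\xi_i=v^\top\zeta_i$. Given the past and the validation batch, these are independent standard normal variables.

Both $\theta_t$ and $\hat g$ lie in the span of $u,v$. The losses and scores therefore depend on the training batch only through $a$ and $\xi$. The labels are independent of all the $z_i$.

The update is $\theta_{t+1}=\theta_t+\sum_ic_iz_i$ with $c_i=w_i/(1+e^{\theta_t^\top z_i})\ge0$. Put $C=\sum_ic_i$ and $\lambda=\|\theta_t\|+c^\top a$. Then

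$$
\theta_{t+1}=Cb+\lambda u+(c^\top\xi)\,v+\|c\|Z .
$$

Given $a$, $\xi$ and everything the rule has used, $Z$ is a standard Gaussian vector in $\{u,v\}^\perp$. If $c=0$, we draw such a vector separately.

Let $S=(\lambda^2+\|c\|^2\|Z\|^2)^{1/2}$. Orthogonality gives

$$
\|\theta_{t+1}\|\ge S-C\|b\|, \tag{3}
$$

and taking the inner product with $h$ gives

$$
h^\top\theta_{t+1}+\varepsilon C\|b\|=\lambda H_t+\sum_ic_i\big((h^\top v)\xi_i-\beta\big)+\|c\|\,h^\top Z. \tag{4}
$$

We next define three events, each with probability tending to one.

**First event: typical norms.** For all $t<T$,

$$
\|Z\|^2\ge d/2,\qquad\|V\|\ge\sqrt d/\tau,\qquad\|a\|+\|\xi\|+|h^\top Z|\le\tfrac\varepsilon3\sqrt{d/2}.
$$

Since $m,n=o(d)$, Gaussian concentration bounds the failure probability at each step by $e^{-\Omega(d)}$. A union bound applies because $\log T=o(d)$.

**Second event: small accumulated noise.** Call a step *ordinary* if $H_t>0$ and $\lambda>0$. At an ordinary step, define $\psi\in[0,\pi/2]$ by $\cos\psi=\lambda/S$, so that $\sin\psi=\|c\|\|Z\|/S$. At other steps put $\psi=0$. Let

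$$
N_0=0,\qquad N_{t+1}=\Big|N_t\cos\psi+\frac{h^\top Z}{\|Z\|}\sin\psi\Big| .
$$

The second event is $\max_{t\le T}N_t\le\varepsilon/3$.

To bound its probability, put $D=d-2$ and $W_t=\exp(DN_t^2/4)\ge1$. Condition as above, and also on $\|Z\|$. This fixes $\omega=\sin^2\psi$. The direction of $Z$ remains uniform on the unit sphere of a $D$-dimensional space, so $\mathbb E\exp(r\,h^\top Z/\|Z\|)\le e^{r^2/(2D)}$ for all real $r$. Write $e^{x^2/4}=\mathbb E_Xe^{xX/\sqrt2}$ with $X$ standard normal. Then

$$
\begin{aligned}
\mathbb E\,W_{t+1}&\le\mathbb E_X\exp\Big(X\sqrt{D/2}\,N_t\cos\psi+\omega X^2/4\Big)\\
&=(1-\omega/2)^{-1/2}\,W_t^{(1-\omega)/(1-\omega/2)}\\
&\le2^{\omega/2}\,W_t^{1-\omega/2}\ \le\ \max\{2,W_t\}\ \le\ W_t+1 .
\end{aligned}
$$

By optional stopping, the second event fails with probability at most $(T+1)e^{-D\varepsilon^2/36}\to0$.

**Third event: few useful examples.** If $0<H_t\le\varepsilon$, let

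$$
Y_t=\Big(\sum_i\big((h^\top v)\xi_i-\beta\big)_+^2\Big)^{1/2},
$$

and otherwise let $Y_t=0$. Put $J_t=(\frac2d\sum_{r<t}Y_r^2)^{1/2}$. The third event is $J_T\le\varepsilon/3$.

When $0<H_t\le\varepsilon$, we have $|h^\top\Pi\mu|\le A'+\varepsilon\|\mu\|\le\tau A$. Also, $\gamma=h^\top Z^v/\|\Pi h\|$ is standard normal given the past, and is independent of $\xi$. On the first event,

$$
|h^\top v|\le\tau^2(A\sqrt m+|\gamma|)/\sqrt d .
$$

The $i$-th term of $Y_t^2$ can then be nonzero only if $(\tau^3|\xi_i|,|\gamma|)$ is feasible in Eq. 1. This forces $R_i:=(\xi_i^2+\gamma^2)/2\ge\mathcal I/\tau^6$. The term is at most $2R_i$, and $R_i$ is exponential with mean one. The expectation of $\sum_{t<T}Y_t^2$ restricted to the first event is therefore at most

$$
2nT(1+\mathcal I)e^{-\mathcal I/\tau^6}\le2d(1+\mathcal I)e^{-\delta\mathcal I/2}=o(d).
$$

By Markov's inequality, the third event has probability tending to one.

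**Induction.** On the three events, we claim that

$$
H_t\le U_t:=\varepsilon/3+N_t+J_t\quad\text{for all }t\le T .
$$

Since $U_t\le\varepsilon$, this proves part (a). The claim holds at $t=0$. Suppose it holds at $t$.

At an ordinary step, $c\ge0$ and Cauchy–Schwarz bound the sum in Eq. 4 by $\|c\|Y_t$. The right side of Eq. 4 is then at most

$$
S\Big(H_t\cos\psi+\frac{Y_t+h^\top Z}{\|Z\|}\sin\psi\Big)\le S\Big(\frac\varepsilon3+N_{t+1}+J_t\cos\psi+\sqrt{\frac2d}\,Y_t\sin\psi\Big)\le S\,U_{t+1}.
$$

At any other step, $\lambda H_t\le\|c\|\|a\|$. Indeed, either $\lambda>0$ and $H_t\le0$, or $-\|c\|\|a\|\le\lambda\le0$. The right side of Eq. 4 is then at most

$$
\|c\|\big(\|a\|+\|\xi\|+|h^\top Z|\big)\le\tfrac\varepsilon3\|c\|\|Z\|\le S\,U_{t+1}.
$$

In both cases, $0\le U_{t+1}\le\varepsilon$ and Eq. 3 give

$$
h^\top\theta_{t+1}\le U_{t+1}(S-C\|b\|)\le U_{t+1}\|\theta_{t+1}\| .
$$

Thus $H_{t+1}\le U_{t+1}$. This also holds when $\theta_{t+1}=0$, since then $H_{t+1}=0$. ∎

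### A.2. The upper bounds

Both rules below scale their weights by a small $\alpha>0$. Fix $d$ and $T$, and let $\alpha\to0$. Almost surely, all decisions eventually agree with those made with gradients evaluated at $\theta=0$, and $\theta_T/\alpha$ converges to the corresponding sum. It suffices to show that this sum has angle strictly less than $\varphi$ to $\mu$ with probability tending to one. We then choose $\alpha$ small enough for each $d,T$.

Now let $V=-2\sqrt m\,\hat g$ and $v=V/\|V\|$. At $\theta=0$ we have $V\sim\mathcal N(\sqrt m\mu,I_d)$.

**Part (b).** Define $\tau$ by $\tau^4=1+\delta/2$, and choose $\varphi'<\varphi$ with $A'\ge A/\tau$ and $B'\le\tau B$. Let $\mathcal I'$ be the value of Eq. 1 for $A',B'$, attained at $(\xi_*,\gamma_*)$. Multiplying $\xi$ by $\tau^2$ maps feasible points for $A,B$ to feasible points for $A',B'$. Hence $\mathcal I'\le(1+\delta/2)\mathcal I$. We also have

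$$
\xi_*(A'\sqrt m+\gamma_*)=B'\sqrt d,\qquad\xi_*,\gamma_*=O(d^{1/4}),\qquad\xi_*\to\infty .
$$

The rule computes $\gamma=h^\top(V-\sqrt m\mu)$ from the validation batch, and $\xi=v^\top(z-b)$ from the score and the loss. It gives weight $2\alpha$ if $\xi\in[\xi_*,\xi_*+1]$ and $\gamma\in[\gamma_*,\gamma_*+1]$, and weight zero otherwise.

In the limit $\alpha\to0$, the accepted vectors $z$ are i.i.d., and $\theta_T/\alpha$ is their sum. The acceptance probability is $\exp(-\mathcal I'-O(\sqrt{\mathcal I'}))$. The number $K$ of accepted vectors therefore satisfies $K/d\to\infty$ in probability.

All expectations in the rest of this part are conditional on acceptance. The variable $\xi$ is independent of $V$, so $\mathbb Ez=b+\mathbb E\xi\,\mathbb Ev$. By symmetry, $\mathbb Ev$ lies in the plane of $b,\mu$. The projection of $V$ on this plane equals $V_*=\sqrt m\mu+\gamma_*h$, up to an error that is $O(1)$ in $L^2$. Since $\|V_*\|=O(\sqrt d/\xi_*)=o(\sqrt d)$, we have $\sqrt d/\|V\|\to1$ in $L^2$. Therefore

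$$
\mathbb Ez=b+\xi_*V_*/\sqrt d+o(1).
$$

The main term is orthogonal to $h$. Its component along the ray at angle $\varphi'$ is at least $\|b\|\cos(\varphi_0-\varphi')>0$. Finally, $\mathbb E\|z\|^2=O(d)$ and $K/d\to\infty$, so the average of the accepted vectors is within $o(1)$ of $\mathbb Ez$ in probability. Its angle to $\mu$ tends to $\varphi'<\varphi$.

**Part (c).** Take $w_1=-w_2=2\alpha\operatorname{sign}(s_1-s_2)$. The limiting increments are

$$
\operatorname{sign}\big(v^\top(z_1-z_2)\big)\,(z_1-z_2).
$$

They are i.i.d., with second moment $2d$ and mean $(2/\sqrt\pi)\,\mathbb Ev$. By symmetry, $\mathbb Ev$ is parallel to $\mu$. Since $\sqrt d/\|V\|\to1$ in $L^2$, it equals $(1+o(1))\sqrt{m/d}\,\mu$. The average of $T$ increments has $L^2$ error $O(\sqrt{d/T})=o(\sqrt{m/d})$. Its angle to $\mu$ therefore tends to zero in probability. ∎

## B. Lower bound on the convergence rate

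Here we prove Theorem 2. We use the following fact (Hensley, 1980): an even log-concave density $\rho$ on $\mathbb R$ with standard deviation $\tau$ satisfies $\max\rho=\rho(0)\le1/(\sqrt2\,\tau)$. It implies

$$
\rho(\delta)\ge\rho(0)/2\quad\text{whenever }0<\delta\le\tau/3. \tag{5}
$$

Otherwise, log-concavity would give $\rho(u)\le\rho(0)2^{-u/\delta}$ for $u\ge\delta$. Then $\frac12=\int_0^\infty\rho\le\rho(0)\,\delta\,(1+\frac1{2\log2})<\frac12$, a contradiction.

Log-concavity is preserved by convolution. These bounds therefore apply to every nonzero linear combination of independent centered uniform variables.

**The instance.** Set

$$
K=\frac4{1-p},\qquad k=\lceil\log(8T)\rceil,\qquad D=4(m+n)^2T^2,\qquad\omega=\frac\sigma4,
$$

$$
g^2=\min\Big\{\frac{L\Delta}2,\ \frac{\sigma^2}{600K^2\sqrt{mk}}\Big\}.
$$

Note that $Kg\le\omega/6$. Write $\theta=(x,y)\in\mathbb R^{1+D}\times\mathbb R^k$, with basis $e_0,\dots,e_D$ for the first factor. Let

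$$
G(\theta)=\begin{cases}L\|x\|^2/2,&\|x\|\le g/L,\\ g\|x\|-g^2/(2L),&\|x\|>g/L.\end{cases} \tag{6}
$$

This function is convex and $L$-smooth, and $\|\nabla G\|=g$ whenever $\|x\|>g/L$. Start at $x_0=(\Delta/g)e_0$ and $y_0=0$, so that $G(\theta_0)-\inf G\le\Delta$.

Each example draws $E$ uniformly from $\{\pm e_1,\dots,\pm e_D\}$ and, independently, $U$ uniformly from $[-k^{-1/2},k^{-1/2}]^k$. Clean examples (distribution $P$) and corrupted examples (distribution $Q'$) have the respective losses

$$
G(\theta)+\omega(E^\top x+U^\top y)\qquad\text{and}\qquad(1-K)\,G(\theta)+\omega(E^\top x+2U^\top y).
$$

The clean losses average to $G$. All gradients have norm at most $Kg+\sqrt5\,\omega\le\sigma$. The instance is thus regular.

**Good steps.** Let $r_t=\|x_t\|$, and let $\bar U_t$ be the mean of $U$ over the validation batch. Call step $t$ *good* if:

1. $r_t>g/L$;
2. the vectors $E$ of all examples drawn through step $t$ lie on distinct coordinate axes;
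3. $\|\bar U_t\|\ge1/(8\sqrt{3m})$.

By the choice of $D$, condition 2 fails at some $t<T$ with probability at most $1/8$.

For condition 3, the coordinates $V_1,\dots,V_k$ of $\sqrt{3km}\,\bar U_t$ are independent, have variance one, and have densities bounded by $1/\sqrt2$. Hence $\mathbb Ee^{-32V_l^2}\le\sqrt{\pi/64}$, and

$$
\Pr\Big(\sum_lV_l^2\le k/64\Big)\le\big(e^{1/2}\sqrt{\pi/64}\big)^k\le e^{-k}.
$$

So condition 3 also fails at some $t<T$ with probability at most $1/8$.

**The scores hide the corruption.** Condition on the past, the validation batch, and the vectors $E_i$ of the current training batch. This determines whether the step is good. Suppose that it is.

The vector $x_t$ lies in the span of $e_0$ and earlier vectors $E$, so it is orthogonal to all current ones. With $\delta=Kg^2$, the scores of a clean and of a corrupted example are therefore

$$
g^2+\omega^2\bar U_t^\top U\qquad\text{and}\qquad g^2-\delta+2\omega^2\bar U_t^\top U .
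$$

Let $\rho$ be the density of $\omega^2\bar U_t^\top U$. Since $K\ge4$, its standard deviation satisfies

$$
\tau=\frac{\omega^2\|\bar U_t\|}{\sqrt{3k}}\ge\frac{\sigma^2}{384\sqrt{mk}}\ge3\delta .
$$

At the score $g^2+u$, the clean density is $\rho(u)$ and the corrupted density is $\frac12\rho((u+\delta)/2)$. The latter is always at least $\rho(u)/4$. For $|u|\ge\delta$, this follows from $|u+\delta|/2\le|u|$. For $|u|<\delta$, it follows from $|u+\delta|/2\le\delta$ and Eq. 5.

Now condition also on the scores and on the rule's randomness, which fixes $w$. The types of the $n$ examples remain independent. By Bayes' rule, each is corrupted with probability at least $(1-p)/4=1/K$. Let $\kappa_i=1$ for a clean example and $\kappa_i=1-K$ for a corrupted one. Then $\mathbb E\kappa_i\le0$.

**A potential for arbitrary step sizes.** Under this conditioning, we show that $\mathbb E\,r_{t+1}^{-2}\le r_t^{-2}$. By orthogonality, $r_{t+1}^2=(R-W)^2+a^2$, where

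$$
R=r_t-g\sum_iw_i\,\mathbb E\kappa_i,\qquad W=g\sum_iw_i(\kappa_i-\mathbb E\kappa_i),\qquad a=\omega\|w\| .
$$

Non-negativity of the weights gives $R\ge r_t$. It thus suffices to prove $\mathbb E\,r_{t+1}^{-2}\le R^{-2}$. Independence and $Kg\le\omega/6$ give

$$
\mathbb EW=0,\qquad\mathbb EW^2\le a^2/36,\qquad\mathbb EW^4\le3a^4/36^2 .
$$

Dividing $R,W,a$ by $R$, we may assume $R=1$. The claim is immediate if $a=0$ or $a\ge1$. Otherwise put $X=(1-W)^2+a^2$ and $X_0=1+a^2$. We have

$$
\frac1X=\frac1{X_0}-\frac{X-X_0}{X_0^2}+\frac{W^2(2-W)^2}{X_0^2\,X},\qquad\mathbb E(X-X_0)=\mathbb EW^2\ge0 .
$$

If $|W|\le1/2$, the last fraction is at most $9W^2$, because $X\ge(1-W)^2$. If $|W|>1/2$, it is at most $25W^4/a^2$, because $X\ge a^2$. Hence

$$
\mathbb E\,\frac1X\le1-\frac{a^2}2+\frac{a^2}4+\frac{75a^2}{36^2}\le1 .
$$

**Completing the proof.** Let $t_*$ be the first step before $T$ that is not good, or $T$ if there is none. Summing the one-step inequality gives $\mathbb E\,r_{t_*}^{-2}\le r_0^{-2}$. By Markov's inequality,

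$$
\Pr(r_{t_*}\le g/L)\le\Big(\frac{g^2}{L\Delta}\Big)^2\le\frac14 .
$$

With probability at least $1/2$, conditions 2 and 3 hold at every step and $r_{t_*}>g/L$. On this event $t_*=T$, and $\|\nabla G(\theta_t)\|^2=g^2$ for all $t\le T$. Since $k=O(\log T)$, the theorem follows. ∎

## C. Matching upper bounds

### C.1. Proof of Lemma 3

We tilt the distribution so that the partial sums $S_j=X_1+\dots+X_j$ drift toward zero, and then bound the cost of the tilt. The feedback and the covariance induction follow the idea of Alweiss et al. (2021).

Let $a=k/m\le1/2$ and $\Sigma=\mathbb EX_1X_1^\top\preceq I$. Let $\tau$ be the first $j$ with $\|S_j\|>1/a$, or $\infty$ if there is none. Define a law $\tilde{\mathbb P}$ as follows. For $j\le\tau$, the conditional density of $X_j$ relative to its original law is $1-aS_{j-1}^\top X_j$. For $j>\tau$, the original law is used. The density lies in $[0,2]$ and integrates to one. On $\{\tau\ge j\}$,

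$$
\tilde{\mathbb E}[X_j\mid\text{past}]=-a\Sigma S_{j-1},\qquad\tilde{\mathbb E}[X_jX_j^\top\mid\text{past}]\preceq2\Sigma .
$$

Expanding the squared norm and using $\|X_j\|\le1$ gives

$$
\tilde{\mathbb E}\|S_{m\wedge\tau}\|^2+2a\sum_{j=1}^m\tilde{\mathbb E}\big[\mathbf 1_{\tau\ge j}\,S_{j-1}^\top\Sigma S_{j-1}\big]\le m .
$$

This has two consequences. First, $\tilde{\mathbb P}(\tau\le m)\le a^2m\le1/4$. Second, the chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le a^2\sum_{j=1}^m\tilde{\mathbb E}\big[\mathbf 1_{\tau\ge j}\,S_{j-1}^\top\Sigma S_{j-1}\big]\le\frac{am}2=\frac k2 .
$$

Next let $C_j=\tilde{\mathbb E}[\mathbf 1_{\tau\ge j}S_jS_j^\top]$, so that $C_0=0$. By induction,

$$
C_j\preceq(I-a\Sigma)\,C_{j-1}\,(I-a\Sigma)+2\Sigma\preceq\frac2a(I-a\Sigma)+2\Sigma=\frac2aI .
$$

Thus $\operatorname{tr}(FC_m)\le2/a$. Markov's inequality gives $\tilde{\mathbb P}(\tau\ge m,\ S^\top FS>8/a)\le1/4$.

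The event $\mathcal A=\{S^\top FS\le8m/k\}$ therefore has $\tilde{\mathbb P}(\mathcal A)\ge1/2$. By data processing,

$$
\frac k2\ge\tilde{\mathbb P}(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2 .
$$

Hence $\mathbb P(\mathcal A)\ge e^{-k}/4$. ∎

### C.2. Proof of Theorem 4

The descent argument extends that of Ren et al. to noisy scores. We use a smaller step size than their Lemma 1 allows, because $\|\sum_{i=1}^nv_i\|^2$ can be as large as $n\sum_i\|v_i\|^2$.

Condition on the past, and evaluate all gradients at $\theta_t$. Write

$$
\nu=\hat g_t-\nabla G,\qquad a_i=\nabla G^\top\nabla f_i,\qquad e_i=\nu^\top\nabla f_i,\qquad F=\mathbb E_Q\,\nabla f\,\nabla f^\top .
$$

Then $s_i=a_i+e_i$ and $\operatorname{tr}F\le\sigma^2$. The vector $\nu$ is independent of the training batch, with $\mathbb E\nu=0$ and $\mathbb E\|\nu\|^2\le\sigma^2/m$. Since $Q\ge pP$, Jensen's inequality gives the first of the following bounds:

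$$
\mathbb E(a_i)_+^2\ge p\|\nabla G\|^4,\qquad\mathbb E[e_i^2\mid\nu]=\nu^\top F\nu,\qquad\mathbb Ee_i^2\le\sigma^4/m. \tag{7}
$$

These statements also hold for sampling without replacement, and $\nu=0$ for the full batch.

For weights $w_i=\alpha h_i/n$, smoothness and $\alpha L\sigma^2=1$ give

$$
G(\theta_{t+1})\le G(\theta_t)-\frac\alpha n\sum_i\Big(h_ia_i-\frac{h_i^2}2\Big). \tag{8}
$$

**Part (a).** For $h_i=(s_i)_+$, we have

$$
h_ia_i-\tfrac12h_i^2\ge\tfrac12\big((a_i)_+^2-e_i^2\big).
$$

Indeed, if $s_i>0$, the left side equals $(a_i^2-e_i^2)/2$. If $s_i\le0$, it equals zero, while $(a_i)_+\le|e_i|$. Eqs. 7 and 8 now give

$$
\mathbb E[G(\theta_{t+1})\mid\nu]\le G(\theta_t)-\frac\alpha2\big(p\|\nabla G\|^4-\nu^\top F\nu\big). \tag{9}
$$

Take expectations and sum over $t<T$. The total expected decrease is at most $\Delta$. The claim follows from $\mathcal E_T^2\le\frac1T\sum_{t<T}\mathbb E\|\nabla G(\theta_t)\|^4$.

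**Part (b).** Apply Lemma 3 to the vectors $(\nabla f_j^v-\nabla G)/(2\sigma)$, the matrix $F/\sigma^2$, and $k=\frac12\log T$. The event

$$
\nu^\top F\nu\le\frac{64\sigma^4}{m\log T}
$$

has conditional probability $q_t\ge q:=1/(4\sqrt T)$. The rule knows $P$, $Q$ and the validation batch, so it can recognize this event and compute $q_t$.

When the event occurs, the rule takes the step of part (a) with probability $q/q_t$. In all other cases it sets $w_t=0$. By Eq. 9,

$$
\mathbb E\,G(\theta_{t+1})\le G(\theta_t)-\frac{\alpha q}2\Big(p\|\nabla G\|^4-\frac{64\sigma^4}{m\log T}\Big).
$$

Summing as in part (a) proves the claim.

**Part (c).** Let $\beta=T^{-1/2}\le1$ and $h_i=\beta s_i$. Since $\mathbb E[a_ie_i]=0$,

$$
\mathbb E\Big[h_ia_i-\frac{h_i^2}2\Big]=\Big(\beta-\frac{\beta^2}2\Big)\mathbb Ea_i^2-\frac{\beta^2}2\,\mathbb Ee_i^2\ge\frac\beta2\Big(p\|\nabla G\|^4-\frac{\beta\sigma^4}m\Big).
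$$

Substituting into Eq. 8 and summing proves the claim. ∎

## D. Finite validation sets

Here we prove Theorem 6. Let $g^2=(M-m)/(3M^2)$ and $\theta=(x,y)\in\mathbb R\times\mathbb R^M$. Define $G$ by Eq. 6 with $L=1$, and start at $x_0=1/g$, $y_0=0$. Put

$$
u_j=e_j-\frac1M\mathbf 1,\qquad A_1=\frac1m-\frac1M,\qquad A_2=-\frac1M .
$$

The validation losses are $f_j=G+u_j^\top y$ for $1\le j\le M$. They average to $G$. The training set consists of these losses and the $2M$ corrupted losses

$$
f_{j,l}=-2G+\Big(1+\frac{3g^2}{A_l}\Big)u_j^\top y,\qquad1\le j\le M,\quad l\in\{1,2\}.
$$

Since $3g^2\le|A_l|$, the factor in parentheses lies in $[0,2]$. Every squared gradient norm is at most $4g^2+4(1-1/M)\le4$. The instance is therefore $(1,1,2,\frac13)$-regular.

Suppose $x_t>g$, and fix the validation batch. Let $l(j)=1$ if $j$ is in the batch, and $l(j)=2$ otherwise. The inner product of $u_j$ with the batch mean of the vectors $u$ equals $A_{l(j)}$. So $f_j$ has score $g^2+A_{l(j)}$. The corrupted loss $f_{j,l(j)}$ has score $-2g^2+A_{l(j)}+3g^2$, which is the same.

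We thus have a score-preserving injection from clean to corrupted examples. Given everything the rule sees, the types of the training examples are independent, and each is corrupted with probability at least $1/2$.

A clean example decreases $x$ by $gw_i$, and a corrupted one increases it by $2gw_i$. Let $\lambda=2/(5\bar\alpha g)$, so that $r=\lambda gw_i\in[0,2/5]$. On this interval $(e^r+e^{-2r})/2\le1$, since the function is convex and the inequality holds at both endpoints. Hence $e^{-\lambda x_t}$, stopped when $x_t\le g$, is a non-negative supermartingale. By the maximal inequality,

$$
\Pr(\exists t:\ x_t\le g)\le e^{-\lambda(1/g-g)}\le e^{-1/(5\bar\alpha g^2)}\le e^{-M/(2\bar\alpha)},
$$

where we used $g^2\le1/(3M)\le1/2$. Outside this event, $\|\nabla G(\theta_t)\|^2=g^2$ for all $t\ge0$. ∎
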